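# Which Generalized Thurstone Models Can Be Tested on Sparse Graphs?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this work, we determine the choice functions $F$ for which a generalized Thurstone model can be tested consistently from a bounded number of comparisons per agent. Let $r(F)$ be the least degree of a rational function $R$ such that $F^{-1}=R$ or $F^{-1}=c\log R$, with $r(F)=\infty$ if there is none. Suppose that each observed ordered pair is compared $k\ge2$ times. If $k<r(F)$, then consistent testing is possible if and only if all but a vanishing fraction of the edges have effective resistance tending to $0$ or $1$. If $k\ge r(F)$, then it is also possible on toroidal grids and on all planar graphs of bounded degree. The Bradley-Terry-Luce model has degree one, whereas the Gaussian, Laplace, and Cauchy models have infinite degree. The main step is a rigidity theorem, which shows that polynomial identities can certify a Thurstone model only when its degree is finite.

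## 1 Introduction

A generalized Thurstone model (GTM) $\mathcal T_F$ assigns a utility $w_i$ to each of $n$ agents and lets $i$ beat $j$ with probability $F(w_i-w_j)$. The Gaussian choice function gives Thurstone's original model, and the logistic one gives the Bradley-Terry-Luce (BTL) model. After rescaling, the two functions are so close that they are often used interchangeably.

Makur and Singh (2025a) studied the minimax problem of testing
$$H_0:\ \text{the data follow }\mathcal T_F\qquad\text{against}\qquad H_1:\ \text{they do not},$$
given $k$ comparisons per pair on a graph with $m$ edges. Their test detects a root-mean-square departure of order $\sqrt{n/(mk)}$ per observed pair. This quantity vanishes when the number of comparisons per agent grows, and $F$ enters their upper and lower bounds only through constants. On the bounded-degree graphs that they consider, however, the guarantee does not improve as agents are added. This suggests a question: *For which choice functions can more agents make up for having few comparisons per agent?*

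We give an exact answer, which separates the logistic function from the Gaussian.

### 1.1 Main Contributions

1. We introduce the degree $r(F)$ and show that $k\ge r(F)$ is exactly the condition under which $\mathcal T_F$ can be tested beyond an explicit class of graph sequences (Theorem 3.2).
2. We give a test that works on this class for every $F$ (Theorem 3.3). For $k\ge r(F)$, we give a second test with polynomial rates on sparse graphs (Theorem 3.4, Proposition 3.5).
3. We prove that the constraint which $\mathcal T_F$ imposes on one agent is algebraic if and only if $r(F)<\infty$ (Theorem 3.6). Analyticity of $F$ is not assumed.
4. For $k<r(F)$, we show that on all other graphs a constant departure per pair is undetectable (Theorem 3.7).

**Table 1.** Per-pair critical threshold $\rho_{\mathsf c}$ for fixed $k\ge2$ and sufficiently small $\delta$ (see Section 2).

| Graph type | $k<r(F)$, e.g., Gaussian | $k\ge r(F)$, e.g., BTL |
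|---|---|---|
| Complete graph, single cycle | $o(1)$ | $o(1)$ |
| Ladder (square of a path) | $\Theta(1)$ | $\Theta(n^{-1/4})$ |
| Toroidal grid | $\Theta(1)$ | $O(n^{-1/12})$ |
| $d$-regular, fixed $d\ge3$ | $\Theta(1)$ | $o(1)$ if planar |

### 1.2 Related Literature

The closest work is Makur and Singh (2025a). For the BTL model, Seshadri and Ugander (2019) proved lower bounds from cycle decompositions, and Makur and Singh (2025b) analyzed a spectral test. Singh and Davidov (2026) developed lack-of-fit tests for real-valued comparisons, where the null hypothesis is linear. These works do not classify choice functions. We use the decomposition of comparison data into gradients and flows from Jiang et al. (2011).

Our question has a relative in econometrics. Chamberlain (2010) showed that, with bounded covariates, the slope in a two-period binary panel with fixed effects is identified only for logistic errors. Davezies et al. (2020) found a larger family for longer panels, using the functional differencing of Bonhomme (2012). Those papers take the model as true and seek an identity that determines a parameter. Testing requires identities that exclude *every* departure, which leads to a different class. Chamberlain's construction of equivalent mixtures from linear independence is an ancestor of our Lemma D.1.

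McCormack (2025) showed that unbiased tests for a fixed multinomial model exist exactly when a separating polynomial does, and that its degree gives the sample size. We use the same link between sample size and polynomial degree, but our lower bounds concern arbitrary tests. Moment-matching priors appear in Lepski et al. (1999), and sums of unbiased polynomial estimates over small blocks appear in Canonne et al. (2018). Our rigidity theorem builds on Weierstrass's classification of algebraic addition theorems (Phragmén, 1885; Villarino, 2012). Having such an addition theorem turns out to be necessary for testability on sparse graphs, but not sufficient.

## 2 Formal Model and Setup

### 2.1 Comparison Models

Let $\mathcal G$ be a connected simple graph on $[n]$ with $m$ edges. For each ordered pair $(i,j)$ of adjacent agents, we observe $Z_{ij}^1,\dots,Z_{ij}^k\sim\mathsf{Bernoulli}(p_{ij})$, all independent. We do not assume $p_{ij}+p_{ji}=1$. The matrix $P$ has entries $p_{ij}$ on adjacent pairs and zeros elsewhere.

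**Definition 2.1 (Generalized Thurstone Model).** Let $\mathsf F(w)$ be the comparison matrix with entries $F(w_i-w_j)$ on adjacent pairs. Then $\mathcal T_F=\{\mathsf F(w):w\in\mathbb R^n\}$.

Orient each edge $e=(i,j)$ arbitrarily and write $\nabla_e w=w_i-w_j$. A *flow* is a vector in $\mathbb R^m$ orthogonal to every $\nabla w$, and $\Pi$ is the orthogonal projection onto flows. Let $\omega_e$ be the effective resistance of $e$. We use three standard facts (Lyons and Peres, 2016, Chapters 2 and 4):

- $\omega_e$ is the probability that $e$ lies in a uniform spanning tree.
- $\Pi_{ee}=1-\omega_e$.
- $\omega_e\ge1/\deg(i)$ for either endpoint $i$ of $e$.

### 2.2 Assumptions on Comparison Models

**Assumption 2.2 (Dynamic Range).** All $p_{ij}$ lie in $I_\delta=[\delta,1-\delta]$, where $0<\delta<1/2$.

**Assumption 2.3 (Choice Function).** $F$ is a continuously differentiable CDF with $F'>0$ on $\mathbb R$ and $F(-x)=1-F(x)$.

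We write $g=F^{-1}$ throughout.

### 2.3 Minimax Formulation

Define the separation distance $D(P)=\inf_{w\in\mathbb R^n}\|P-\mathsf F(w)\|_{\mathrm F}$. With $\bar p_e=(p_{ij}+1-p_{ji})/2$ and $s_e=p_{ij}+p_{ji}-1$, we have
$$D(P)^2=\frac12\sum_e s_e^2+2\inf_w\sum_e\big(\bar p_e-F(\nabla_ew)\big)^2.\tag{1}$$

Among the models satisfying Assumption 2.2, let $\mathcal M_0$ consist of those in $\mathcal T_F$, and let $\mathcal M_1(\epsilon)$ consist of those with $D(P)\ge n\epsilon$. The minimax risk is
$$\mathcal R(\mathcal G,\epsilon)=\inf_\phi\Big\{\sup_{P\in\mathcal M_0}\mathbb P(\phi=1)+\sup_{P\in\mathcal M_1(\epsilon)}\mathbb P(\phi=0)\Big\},$$
where $\phi$ ranges over all tests and an empty supremum is zero. The critical threshold is $\varepsilon_{\mathsf c}=\inf\{\epsilon:\mathcal R(\mathcal G,\epsilon)\le1/2\}$. Its per-pair version is $\rho_{\mathsf c}=n\varepsilon_{\mathsf c}/\sqrt m$, which is at most $\sqrt2$.

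**Definition 2.4 (Testability).** $\mathcal T_F$ is *$k$-testable* along a sequence of graphs with $n\to\infty$ if $\rho_{\mathsf c}\to0$ for every $\delta$.

This is the formulation of Makur and Singh (2025a) with one change. They restrict $w$ to a box, so a GTM with large utilities can count as an alternative. Since our question concerns $F$, we measure separation from all of $\mathcal T_F$. Our tests therefore do not test the box constraint. Our lower bounds hold in both formulations.

## 3 Main Results

We first state the characterization, and then the upper and lower bounds that prove it.

### 3.1 Characterization of Testable Choice Functions

**Definition 3.1 (Degree).** The degree $r(F)$ is the least degree of a real rational function $R$ such that, on $(0,1)$,
$$g=R\qquad\text{or}\qquad g=c\log R\ \text{ for some }c\in\mathbb R.$$
If there is none, then $r(F)=\infty$. The degree of $R$ is the larger of the degrees of its numerator and denominator in lowest terms.

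The relevant graph parameter is
$$\beta(\mathcal G)=\frac1m\sum_e\omega_e(1-\omega_e).$$
Since $\sum_e\omega_e=n-1$, a graph of maximum degree $d$ satisfies
$$\frac{m-n+1}{dm}\le\beta(\mathcal G)\le\frac{\min\{n-1,\ m-n+1\}}m.$$
Thus $\beta\to0$ when the average degree diverges or the graph is nearly a tree. It stays bounded away from zero on grids, ladders, and $d$-regular graphs with fixed $d\ge3$.

**Theorem 3.2 (Characterization).** *Fix $k\ge2$ and a sequence of graphs $(\mathcal G_n)$.*

1. *If $\beta(\mathcal G_n)\to0$, then every $\mathcal T_F$ is $k$-testable along $(\mathcal G_n)$.*
2. *If $\beta(\mathcal G_n)\not\to0$ and $k<r(F)$, then $\mathcal T_F$ is not $k$-testable along $(\mathcal G_n)$.*
3. *If $k\ge r(F)$, then $\mathcal T_F$ is $k$-testable along toroidal grids and along every sequence of planar graphs of bounded degree.*

*In particular, $\mathcal T_F$ is $k$-testable along some sequence with $\beta\not\to0$ if and only if $k\ge r(F)$.*

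The three parts follow from Theorem 3.3, Theorem 3.7, and Proposition 3.5, respectively. No model is $1$-testable, because independent random choices $p_{ij}=1/2\pm\eta$ produce the same data as fair coins.

Our proofs also cover the symmetric setting, in which $p_{ij}+p_{ji}=1$ is known and each unordered pair is compared $K\ge2$ times. There, the condition $k\ge r(F)$ becomes $K\ge2r(F)$.

### 3.2 Upper Bounds on Critical Threshold

**Theorem 3.3 (Upper Bound for All Choice Functions).** *There is an absolute constant $C$ such that, for $k\ge2$,*
$$\rho_{\mathsf c}^2\le C\big(\beta(\mathcal G)^{1/3}+m^{-1/2}\big).$$

The proof is given in Appendix A.

**Test statistic:** Now suppose that $r(F)<\infty$, and let $R=R_1/R_0$, in lowest terms, attain the degree. For a vector $x=(x_t)$, define
$$Q(x)=\begin{cases}\prod_tR_0(x_t)\cdot\sum_tR(x_t),&g=R,\\[2pt] \prod_tR_1(x_t)-\prod_tR_0(x_t),&g=c\log R.\end{cases}$$
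This polynomial has degree at most $r(F)$ in each variable. For a simple cycle $\gamma=(i_1,i_2,\dots)$, let $x_\gamma=(p_{i_ti_{t+1}})_t$ and $y_\gamma=(1-p_{i_{t+1}i_t})_t$. Given a family $\mathcal C$ of simple cycles and a large constant $M$, put
$$\Psi(P)=\sum_{\gamma\in\mathcal C}Q(x_\gamma)Q(y_\gamma)+M\sum_es_e^2.\tag{2}$$
The vectors $x_\gamma$ and $y_\gamma$ involve different variables, so $\Psi$ has degree at most $\max\{2,r(F)\}$ in each $p_{ij}$. Our statistic $T$ is obtained by expanding (2) and replacing each power $p_{ij}^t$ by $Z_{ij}^1\cdots Z_{ij}^t$.

Let $\theta_e=g(\bar p_e)$, and let $\theta(\gamma)$ be its signed sum around $\gamma$. Define
$$S_{\mathcal C}(P)=\sum_es_e^2+\sum_{\gamma\in\mathcal C}\theta(\gamma)^2.$$

**Theorem 3.4 (Cycle Test).** *Let $k\ge\max\{2,r(F)\}$. Suppose that the cycles in $\mathcal C$ have length at most $\ell$ and that each edge lies in at most $\ell$ of them. For some $C=C(F,\delta,\ell)$, thresholding $T$ distinguishes $\mathcal M_0$ from the models with $S_{\mathcal C}(P)\ge C\sqrt m$, with risk at most $1/2$.*

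**Proposition 3.5 (Thresholds for Sparse Graphs).** *Fix $k\ge\max\{2,r(F)\}$.*

1. *On the ladder, where $i\sim j$ if $1\le|i-j|\le2$, we have $\varepsilon_{\mathsf c}=\Theta(n^{-3/4})$.*
2. *On the $\sqrt n\times\sqrt n$ toroidal grid, $\varepsilon_{\mathsf c}=O(n^{-7/12})$.*
3. *On planar graphs of bounded degree, $\varepsilon_{\mathsf c}=o(n^{-1/2})$.*

Both results are proved in Appendix B.

### 3.3 Information-Theoretic Lower Bounds

Consider an agent whose opponents have known utilities $0$ and $a$. Let $p$ be its probability of beating the first and $q$ its probability of losing to the second. The model requires $(p,q)$ to lie on the curve
$$\Gamma_a=\{(p,q):g(p)+g(q)=a\}=\{(F(x),F(a-x)):x\in\mathbb R\}.$$
Call the arc $\Gamma_{a,\delta}=\Gamma_a\cap I_\delta^2$ *algebraic* if it equals the zero set in $I_\delta^2$ of a real polynomial.

**Theorem 3.6 (Rigidity).** *The arcs $\Gamma_{a,\delta}$ are algebraic for all $a$ and $\delta$ if and only if $r(F)<\infty$.*

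The proof is given in Appendix C. Its central observation concerns complex utilities. If a branch of $F$ takes a real value $p\in(0,1)$ at a complex point $z$, then the conjugate branch takes the same value at $\bar z$. Generically, the point $(p,p)$ then satisfies every polynomial identity that holds on $\Gamma_{z+\bar z}$. So algebraicity forces $\operatorname{Re}z=g(p)$, which in turn forces $g'$ to be rational.

**Theorem 3.7 (Minimax Lower Bound).** *For each $F$, there is $\delta_0>0$ with the following property. Let $k<r(F)$, $\delta\le\delta_0$, and $\kappa>0$. There are $c,C>0$, depending only on $F,k,\delta,\kappa$, such that every graph with $\beta(\mathcal G)\ge\kappa$ satisfies*
$$\mathcal R\big(\mathcal G,\ c\sqrt m/n\big)\ge1-Ce^{-cm}.$$
*Any $\delta<1/2$ is allowed if $F$ is Gaussian or $r(F)<\infty$.*

The proof is given in Appendix D. Since $\beta\ge\kappa$ implies $m=\Theta(n)$, we obtain $\varepsilon_{\mathsf c}=\Theta(n^{-1/2})$ on these graphs.

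The null utilities in the proof are bounded by $g(1-\delta)$. After centering, they lie in any box of half-width $b\ge2g(1-\delta)$, so the theorem also holds in the boxed formulation. For fixed $k<r(F)$, it raises the lower bounds of Makur and Singh (2025a) from $n^{-1}$ on $d$-regular graphs with $d\ge3$, and from $n^{-7/8}$ on toroidal grids, to their upper bound $n^{-1/2}$.

## 4 Examples

**Logistic.** The logistic functions, with $g(p)=c\log(p/(1-p))$, are the only choice functions of degree one. Indeed, $g$ must diverge at both $0$ and $1$. This rules out $g=R$ with $\deg R=1$, and together with $g(1/2)=0$, it determines $R$ up to inversion in the logarithmic case. So in the symmetric setting, BTL is the only GTM that can be tested on grids with two or three comparisons per pair.

**Gaussian, Laplace, and Cauchy.** All three have infinite degree. The Gaussian quantile grows like $\sqrt{\log(1/p)}$ in absolute value as $p\to0$. The Laplace quantile is not analytic at $1/2$. The Cauchy quantile $-\cot\pi p$ has infinitely many poles.

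**Every degree occurs.** The function
$$g(p)=\log\frac{p(1+p)^{r-1}}{(1-p)(2-p)^{r-1}}$$
defines a choice function of degree $r$. The simple zero at $0$ prevents a representation of lower degree.

**Addition theorems do not suffice.** The proof of Lemma D.1 shows that a choice function of finite degree $r$ has exactly $r$ branches. Hence the logistic functions are the only ones of finite degree that extend meromorphically to $\mathbb C$. For example, the equal mixture of two logistic CDFs with opposite nonzero shifts is rational in $e^x$, so it has an algebraic addition theorem. Nevertheless, its degree is infinite.

## 5 Conclusion

We showed that the number of comparisons per pair needed to test a GTM on sparse graphs is determined by the degree of its quantile function. Below this degree, we characterized all graph sequences that permit consistent testing. For the Gaussian model, this settles the question for every fixed $k$ and every graph sequence.

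For $k\ge r(F)$, we have not characterized all testable sequences, and we do not claim that the exponent for toroidal grids is optimal. Our proof also gives no explicit dependence on $k$ for the constant in Theorem 3.7.

## Appendix A. Proof of Theorem 3.3

Fix a real number $d\ge1$. Let $H$ be the set of vertices of degree greater than $d$, so that $|H|\le2m/d$. Let $E_H$ be the set of edges with both endpoints in $H$. Define $\Delta$ as the right side of (1), with the second sum restricted to $E_H$.

**Bounding separation:** Every $e\notin E_H$ has $\omega_e\ge1/d$, so $\sum_{e\notin E_H}(1-\omega_e)\le d\beta m$. Some spanning tree therefore omits at most $d\beta m$ of the edges outside $E_H$. Its edges outside $E_H$ form a forest. After deleting at most $|H|$ further edges, each component of this forest contains at most one vertex of $H$.

Any utilities on $H$ now extend to utilities that fit $\bar p_e$ exactly on the forest. Hence
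$$\Delta\le D(P)^2\le\Delta+2d\beta m+4m/d.\tag{3}$$

**Estimating $\Delta$:** For $t=1,2$, put $X_e^t=(Z_{ij}^t+1-Z_{ji}^t)/2$ and $Y_e^t=Z_{ij}^t+Z_{ji}^t-1$. Let
$$\hat\Delta=\frac12\sum_eY_e^1Y_e^2+2\inf_w\sum_{e\in E_H}\big(X_e^1-F(\nabla_ew)\big)\big(X_e^2-F(\nabla_ew)\big).$$
The variables $\zeta_e=X_e^1+X_e^2-2\bar p_e$ are independent, centered, and bounded. Expanding the products gives
$$\mathbb E|\hat\Delta-\Delta|\le C\sqrt m+2\,\mathbb E\sup_w\Big|\sum_{e\in E_H}\zeta_eF(\nabla_ew)\Big|.$$

On $E_H$, the functions $e\mapsto F(\nabla_ew)$ are a bounded monotone transform of a vector space of dimension at most $|H|$. They form a VC-subgraph class of index at most $|H|+2$. The entropy integral thus bounds the expected supremum by $C\sqrt{m(|H|+1)}$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18, Theorem 2.6.7, and Corollary 2.2.8).

Consequently, $\mathbb E|\hat\Delta-\Delta|\le A$, where $A=C(m/\sqrt d+\sqrt m)$. Reject when $\hat\Delta>4A$. By Markov's inequality, the error probability is at most $1/4$ when $\Delta=0$ or $\Delta\ge8A$. With (3), this gives
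$$\rho_{\mathsf c}^2\le C\big(d\beta+d^{-1/2}+m^{-1/2}\big).$$
Take $d=\beta^{-2/3}$, or let $d\to\infty$ if $\beta=0$. ∎

## Appendix B. Proofs of Theorem 3.4 and Proposition 3.5

### B.1 Proof of Theorem 3.4

Put $\bar Q_\gamma=Q((x_\gamma+y_\gamma)/2)$. This is a product of values of $R_0$, multiplied by $\theta(\gamma)$ or by $e^{\theta(\gamma)/c}-1$. Since $R_0$ has no zeros in $(0,1)$ and $\theta(\gamma)$ is bounded, we have $|\bar Q_\gamma|\ge c_1|\theta(\gamma)|$ for some $c_1(F,\delta,\ell)>0$. Under $H_0$, we have $x_\gamma=y_\gamma$, $\theta(\gamma)=0$, and $s=0$, so $\Psi(P)=0$.

In general, write $Q(x_\gamma)=\bar Q_\gamma+u$ and $Q(y_\gamma)=\bar Q_\gamma+u'$. Since $Q$ is Lipschitz on the unit cube,
$$Q(x_\gamma)Q(y_\gamma)\ge\tfrac12\bar Q_\gamma^2-\tfrac12(u^2+u'^2)\ge\tfrac12c_1^2\theta(\gamma)^2-C\sum_{e\in\gamma}s_e^2.$$
Each edge lies in at most $\ell$ cycles. So for $M$ large enough, $\Psi(P)\ge c_2S_{\mathcal C}(P)$.

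The statistic $T$ is unbiased for $\Psi(P)$. It is a sum of $O(m)$ bounded terms, each of which shares observations with $O(1)$ others. Hence $\operatorname{var}(T)=O(m)$ for every $P$, and Chebyshev's inequality completes the proof. In the symmetric setting, the same argument applies to $\sum_\gamma Q(x_\gamma)^2$, which has degree at most $2r(F)$ in each variable. ∎

### B.2 Proof of Proposition 3.5

Since $F$ is bounded and $C^1$, we have $|F(y)-F(x)|\le C|y-x|$ for all $y\in g(I_\delta)$ and $x\in\mathbb R$. By (1), for every edge set $S$ and every $w$,
$$D(P)^2\le\frac12\sum_es_e^2+2|S|+C\sum_{e\notin S}(\theta_e-\nabla_ew)^2.\tag{4}$$

**Part 1:** Let $\mathcal C$ consist of the triangles $(i,i+1,i+2)$. Choose $w$ to fit $\theta$ exactly on the edges $(i,i+1)$. The remaining residuals are the triangle sums up to sign, so $D(P)^2\le CS_{\mathcal C}(P)$. Theorem 3.4 gives the upper bound.

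For the lower bound, set $p_{ij}=p_{ji}=1/2\pm\eta$, with an independent fair sign for each edge. Then $D(P)^2\ge2m\eta^2$. Relative to fair coins, this mixture satisfies
$$1+\chi^2=\Big(\tfrac12(1+4\eta^2)^{2k}+\tfrac12(1-4\eta^2)^{2k}\Big)^m\le\exp(32k^2\eta^4m).$$
The risk therefore exceeds $1/2$ when $\eta^2=c/(k\sqrt m)$ with $c$ small.

**Part 2:** Partition the torus into boxes with side lengths between $L$ and $2L$, where $L=\lfloor n^{1/6}\rfloor$. Let $S$ contain the $O(n/L)$ edges between boxes, and let $\mathcal C$ contain the consistently oriented unit squares inside boxes.

In each box, the squares form a basis of the flows. Their Gram matrix is $4I-A$, where $A$ is the adjacency matrix of the grid of squares. Its least eigenvalue is at least $4-4\cos(\pi/2L)\ge c/L^2$. Within the box, the squared distance from $\theta$ to the gradients is thus at most $CL^2\sum_\gamma\theta(\gamma)^2$. By (4),
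$$D(P)^2\le C\big(n/L+L^2S_{\mathcal C}(P)\big).$$
So Theorem 3.4 applies once $D(P)^2\ge C'n^{5/6}$.

**Part 3:** For each $\eta>0$, deleting at most $\eta m$ edges splits a planar graph of bounded degree into components whose sizes are bounded independently of $n$ (Lipton and Tarjan, 1980). Choose a spanning tree of each component, fit $\theta$ on these trees, and let $\mathcal C$ contain the fundamental cycles. Then (4) gives $D(P)^2\le2\eta m+CS_{\mathcal C}(P)$. By Theorem 3.4, $\limsup\rho_{\mathsf c}^2\le2\eta$, and $\eta$ is arbitrary. ∎

## Appendix C. Proof of Theorem 3.6

### C.1 Intermediate Lemmata

We use the following classical result (Phragmén, 1885; see Villarino, 2012).

**Weierstrass's theorem.** *Let $f$ be a nonconstant holomorphic germ at $0$. Suppose that a nonzero polynomial vanishes identically at $(f(x),f(y),f(x+y))$. Then $f$ is algebraic over $\mathbb C(\varphi)$, where $\varphi(z)$ is $z$, or $e^{\lambda z}$ with $\lambda\in\mathbb C\setminus\{0\}$, or a Weierstrass elliptic function.*

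**Lemma C.1 (Uniform Degree).** *Let $\ell>0$. Suppose that for every $|a|\le\ell$, a nonzero polynomial vanishes on $\{(F(x),F(x+a)):|x|\le2\ell\}$. Then:*

1. *There is $N$ such that, for all small $|t|$, a nonzero polynomial of degree at most $N$ vanishes on $\{(F(x),F(x+t)):|x|\le\ell\}$.*
2. *A nonzero polynomial vanishes on $\{(F(x),F'(x)):|x|\le\ell\}$.*

*Proof.* The set of $a$ that admit a polynomial of degree at most $N_0$ is closed, by compactness of the unit sphere of coefficients. By Baire's theorem, for some $N_0$ it contains a neighborhood of some $a_0\in(-\ell,\ell)$.

Take polynomials $Q_1(p,y)$ and $Q_2(p,y')$ for $a_0$ and $a_0+t$. By continuity, we may remove all factors that depend only on $p$. The resulting polynomials are coprime. Both still involve $p$, because $F$ is strictly increasing. Their resultant in $p$ is therefore a nonzero polynomial of degree at most $N=2N_0^2$. It vanishes at $(F(x+a_0),F(x+a_0+t))$ for $|x|\le2\ell$, which proves part 1.

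For $t\ne0$, a linear change of variables gives a nonzero polynomial of degree at most $N$ vanishing at $\big(F(x),(F(x+t)-F(x))/t\big)$ for $|x|\le\ell$. Normalize its coefficients and take a subsequential limit as $t\to0$. ∎

Given an analytic germ of $F$, we call any holomorphic germ obtained from it by analytic continuation a *branch* of $F$.

**Lemma C.2 (Independent Branches).** *Let $B\subset\mathbb C$ be closed and discrete. Suppose that the branches of $F$ form a connected covering of $\mathbb C\setminus B$ and include the germs of $F$ at all points of $\mathbb R\setminus B$. Let $a\in\mathbb R\setminus(B+B)$, and let the polynomial $Q$ vanish on a nondegenerate subarc of $\Gamma_a$. Then*
$$Q\big(F_1(z),F_2(a-z)\big)=0$$
*for all $z\notin B\cup(a-B)$ and all branches $F_1$ at $z$ and $F_2$ at $a-z$.*

*Proof.* The sets $B$ and $a-B$ are disjoint. Let $\Omega$ be the complement of their union. The group $\pi_1(\mathbb C\setminus B)$ is generated by loops that go out to a single point of $B$, circle it, and return along the same path. These loops can be drawn in $\Omega$ so as to be trivial in $\pi_1(\mathbb C\setminus(a-B))$. The same holds with the two sets exchanged.

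Thus $\pi_1(\Omega)$ maps onto the product of the two groups, and so acts transitively on pairs of branches. The identity holds for one pair near a real point. By analytic continuation, it holds for all pairs. ∎

### C.2 Proof of the Theorem

If $r(F)<\infty$, clearing denominators in $R(p)+R(q)=a$ or $R(p)R(q)=e^{a/c}$ shows that every arc is algebraic. Conversely, suppose that every arc is algebraic.

**Step 1: Piecewise analyticity.** Since $(F(x),1-F(x+a))\in\Gamma_{-a}$, Lemma C.1 applies for every $\ell$. The positive continuous function $v=F'\circ g$ therefore satisfies a nontrivial polynomial equation on each compact subinterval of $(0,1)$. Outside finitely many points of that subinterval, it is analytic and algebraic. Since $g'=1/v$, the function $F$ is analytic outside a closed discrete set $\Sigma\subset\mathbb R$.

**Step 2: An addition theorem.** Fix $x_0\notin\Sigma$. Put $p_0=F(x_0)$, $f(x)=F(x_0+x)$, and
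$$\tau(p,s)=F\big(g(p)+g(s)-x_0\big).$$
The function $\tau$ is analytic near $(p_0,p_0)$ and satisfies
$$\tau(f(x),f(y))=f(x+y),\qquad\tau(p_0,s)=s,\qquad\partial_p\tau=v(\tau)/v(p).$$
By the last two identities, its Taylor coefficients in $p$ at $p_0$ are polynomials in $s,v(s),v'(s),\dots$. They lie in the field $\mathbb K=\mathbb R(s,v(s))$, which is algebraic over $\mathbb R(s)$.

Expanding $\sum_{i+j\le N}c_{ij}p^i\tau(p,s)^j=0$ around $p_0$ gives a homogeneous linear system for $(c_{ij})$ with entries in $\mathbb K$. By Lemma C.1 with $\ell>|x_0|$, there is $N$ for which it has a nonzero solution at every $s$ near $p_0$. All its maximal minors thus vanish identically, so it has a nonzero solution over $\mathbb K$. Hence $\tau$ is algebraic over $\mathbb R(p,s)$, and Weierstrass's theorem applies to $f$.

It follows that the germ of $F$ at $x_0$ is algebraic over $\mathbb C(\varphi(z-x_0))$. Its branches form a connected finite covering of $\mathbb C\setminus B$ for some closed discrete set $B$. Enlarge $B$ so that $\Sigma\subseteq B$ and $B$ is invariant under complex conjugation. Since the initial germ is real, the conjugate $z\mapsto\overline{F_1(\bar z)}$ of any branch $F_1$ is again a branch.

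**Step 3: Every real germ is a branch.** Let $x_1\in\Sigma$, and choose $a$ with $a-x_1\notin\Sigma$. Near $(F(x_1),F(a-x_1))$, the curve $\Gamma_a$ coincides with a real algebraic curve. So it contains an injective real-analytic arc $(p(t),q(t))$, $|t|<t_0$, passing through this point at $t=0$ (Milnor, 1968, Lemma 3.3).

The function $x(t)=a-g(q(t))$ is analytic and injective, so it takes values on both sides of $x_1$. Moreover, $F(x(t))=p(t)$. Moving $t$ along a small complex half-circle continues $F$ from one side of $x_1$ to the other. Hence all germs of $F$ on $\mathbb R\setminus\Sigma$ are branches, and Lemma C.2 applies.

**Step 4: The derivative $g'$ is rational.** Choose an interval $J$ near $p_0$ on which all branches of the algebraic function $g'$ are holomorphic and nonzero. Each of them equals $h'$, where $h$ is a continuation of $g$ along a path on which the derivative does not vanish. The local inverses of $h$ are then branches of $F$.

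Fix such an $h$ and $p\in J$. Put $z=h(p)$ and $a=z+\bar z$. One branch of $F$ takes the value $p$ at $z$, and its conjugate takes the value $p$ at $\bar z=a-z$.

Suppose that $a\notin B+B$, which also implies $z,\bar z\notin B$. Choose $\delta$ so small that $p\in I_\delta$ and $\Gamma_{a,\delta}$ is nondegenerate. By Lemma C.2, the polynomial defining this arc vanishes at $(p,p)$. Therefore $(p,p)\in\Gamma_a$, that is,
$$\operatorname{Re}h(p)=g(p).$$

The set $B+B$ is countable and $\operatorname{Re}h$ is real-analytic on $J$. So $\operatorname{Re}h$ is either constant or identically equal to $g$, and hence $\operatorname{Re}h'$ is either $0$ or $g'$. The sum of all branches of $g'$ is a rational function. Its real part on $J$ equals $N_1g'$ for an integer $N_1$, and $N_1\ge1$ because $g'$ is itself a branch. Thus $g'$ is a real rational function on $J$.

The resulting rational differential equation for $F$ persists under analytic continuation. By Step 3 and continuity, $g'$ is the same rational function on all of $(0,1)$.

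**Step 5: Integration.** The function $\psi(p)=\varphi(g(p)-x_0)$ is algebraic on $(0,1)$, so it has a limit in $\mathbb C\cup\{\infty\}$ as $p\uparrow1$. Thus $\varphi(x)$ has a limit as $x\to+\infty$. This excludes the elliptic case: translation on a torus is recurrent, so such a limit would make $\varphi$ constant on $\mathbb R$.

If $\varphi(z)=z$, then $g$ is algebraic. Its finitely many branches have the same derivative, so they differ by constants. Their sum is rational, and hence so is $g$.

If $\varphi(z)=e^{\lambda z}$, then the finitely many branches of $\psi$ have the same logarithmic derivative $\lambda g'$. Taking their product shows that $R=e^{N_2\lambda g}$ is rational for some integer $N_2\ge1$. Since $g$ is unbounded near $1$, the function $R'/R=N_2\lambda g'$ has a pole there. Its residue is a nonzero integer, while the residue of $g'$ is real. Hence $\lambda$ is real, $R$ is real, and $g=(N_2\lambda)^{-1}\log R$. ∎

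## Appendix D. Proof of Theorem 3.7

### D.1 Matching Priors for One Agent

**Lemma D.1 (Moment Matching).** *There are $a$ and $\delta_0$, with $F(a)\in I_{\delta_0}$, such that the following holds for all integers $0\le K<2r(F)$ and $N\ge0$. There are finitely supported probability measures $\mu_0,\mu_1$ on $I_{\delta_0}^2$ with*
$$\mu_0(\Gamma_a)=1,\qquad0<\mu_1(\Gamma_a)<1,$$
*whose moments $\int p^iq^j$ agree for $i\le K$ and $j\le N$. If $F$ is Gaussian or $r(F)<\infty$, any $\delta_0<1/2$ is allowed.*

*Proof.* Let $V$ be the span of these monomials, and let $V_0$ be the subspace vanishing on the arc $\Gamma_{a,\delta_0}$. It suffices to find a finitely supported positive measure $\nu$ on the square that annihilates $V_0$ and is not concentrated on the arc.

Indeed, such a $\nu$ agrees on $V$ with a difference $\sigma^+-\sigma^-$ of finitely supported positive measures on the arc. Adding a common atom, we may assume that $\sigma^-\ne0$. Since $1\in V$, the measures $\sigma^+$ and $\nu+\sigma^-$ have equal mass. Normalizing them gives $\mu_0$ and $\mu_1$.

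**Infinite degree:** By Theorem 3.6, some arc $\Gamma_{a,\delta_0}$ is not algebraic. The common real zeros of all polynomials vanishing on it form the zero set of one polynomial, namely the sum of squares of generators of their ideal. This set therefore contains a point of the square off the arc. Let $\nu$ be the unit mass at that point. Having constructed the priors, decrease $\delta_0$ if necessary so that $F(a)\in I_{\delta_0}$.

For Gaussian $F$, we have $F'(g(p))\sim p\sqrt{2\log(1/p)}$ as $p\to0$, so this analytic function is not algebraic. Given any $\delta_0$, Lemma C.1 with $3\ell=g(1-\delta_0)$ then yields some $|a|\le\ell$ for which no nonzero polynomial vanishes on $\Gamma_{a,\delta_0}$.

**Finite degree:** Let $R$ attain $r=r(F)$. Then $F$ is real-analytic and solves $R(F(z))=z$ or $R(F(z))=e^{z/c}$. For $z$ outside a closed discrete set $B$, this equation has $r$ distinct finite roots. They are all branches of $F$, because the surface of solutions $(z,p)$ is connected:

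- In the first case, the surface is the $p$-plane with finitely many points removed.
- In the second case, it covers such a punctured plane. Circling a zero or pole of order $j$ shifts $z$ by $\pm2\pi\mathrm icj$. These orders have greatest common divisor one, since otherwise a root of $R$ would give a representation of lower degree.

Fix any $\delta_0$. Choose a small real $a\notin B+B$ such that $F(a)\in I_{\delta_0}$ and $\Gamma_a$ meets the interior of the square.

Suppose that $U\in V_0$ is nonnegative on the square. Then $U$ and $\partial_pU$ both vanish on a subarc of $\Gamma_a$. By Lemma C.2, the polynomial $U(\cdot,F(a-x))$ has $r$ distinct double roots for every real $x\notin B\cup(a-B)$. Its degree is at most $K<2r$, so $U=0$.

The convex cone in $V_0^*$ generated by evaluations at points of the square thus has trivial dual cone. It is therefore all of $V_0^*$. Choose a point $y$ of the square off the arc, and express minus the evaluation at $y$ as a nonnegative combination of evaluations. Adding the unit mass at $y$ gives $\nu$. ∎

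### D.2 Proof of the Theorem

Let $d=\lceil4/\kappa\rceil$, and take the priors of Lemma D.1 with $K=2k$ and $N=2kd$.

**Selecting edges:** Define $H$ and $E_H$ as in Appendix A. A spanning tree has at most $|H|\le\kappa m/2$ edges in $E_H$, so $\sum_{e\in E_H}\omega_e\le\kappa m/2$. Hence
$$\sum_{e\notin E_H}\Pi_{ee}\ge\sum_{e\notin E_H}\omega_e(1-\omega_e)\ge\kappa m/2.$$

Orient each $e\notin E_H$ as $(i,j)$ with $\deg(i)\le d$. Color the vertices independently and uniformly with colors $\ast$, $0$, and $1$. *Mark* $e$ if $i$ has color $\ast$, $j$ has color $0$, and all other neighbors of $i$ have color $1$. This occurs with probability at least $3^{-d-1}$. So we can fix a coloring whose set $E_\ast$ of marked edges satisfies
$$\sum_{e\in E_\ast}\Pi_{ee}\ge\kappa'm,\qquad\kappa'=3^{-d-1}\kappa/2.\tag{5}$$
Call the initial vertices of marked edges *centers*. No two centers are adjacent, and each center lies on exactly one marked edge.

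**Constructing priors:** Give utility $a$ to the vertices of color $1$, and utility $0$ to all other vertices that are not centers. For each marked edge $(i,j)$, independently draw $(p,q)$ from $\mu_h$, where $h\in\{0,1\}$, and put $w_i=a-g(q)$. Let $P$ equal $\mathsf F(w)$, except that $p_{ij}=p$ and $p_{ji}=1-p$ on marked edges. Every other neighbor of $i$ beats $i$ with probability $q$, and Assumption 2.2 holds.

The likelihood of the comparisons involving one center has degree at most $2k$ in $p$ and at most $2kd$ in $q$. Distinct centers involve disjoint comparisons. Hence the two priors give *exactly the same* distribution of the data.

We have $\theta=\nabla w+\xi$, where $\xi_e=g(p)+g(q)-a$ on marked edges and $\xi_e=0$ elsewhere. For $h=0$, we have $\xi=0$ and $P\in\mathcal M_0$. For $h=1$, the marked coordinates of $\xi$ are i.i.d., bounded by a constant $b_0$, and have variance $\sigma^2>0$.

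**Bounding separation:** Let $h=1$, and suppose that $D(P)^2<\eta m$. Then some $w'$ satisfies $\sum_e(\bar p_e-F(\nabla_ew'))^2<\eta m$. Let $S$ be the set of edges whose residual exceeds $\delta/2$ in absolute value, so that $|S|\le4\eta m/\delta^2$.

Let $\Pi_S$ be the orthogonal projection onto flows that vanish on $S$. It annihilates gradients and ignores the coordinates in $S$. With $L=\max_{I_{\delta/2}}g'$, we obtain
$$\|\Pi_S\xi\|^2=\|\Pi_S(\theta-\nabla w')\|^2\le L^2\eta m.\tag{6}$$

Now fix any deterministic $S$ with $|S|\le\kappa'm/2$. The matrix $\Pi-\Pi_S$ is a projection of rank at most $|S|$. By (5),
$$\mathbb E\|\Pi_S\xi\|^2\ge\sigma^2\sum_{e\in E_\ast}(\Pi_S)_{ee}\ge\sigma^2\kappa'm/2.$$

The variable $X=\|\Pi_S\xi\|$ is a convex $1$-Lipschitz function of independent variables in $[-b_0,b_0]$. Talagrand's inequality (1996, Theorem 6.6) gives
$$\mathbb P\big(|X-\operatorname{med}X|\ge t\big)\le4e^{-t^2/(16b_0^2)}.$$
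In particular, $\operatorname{med}X\ge(\mathbb EX^2)^{1/2}-8b_0$. For large $m$, it follows that
$$\mathbb P\big(X^2\le\sigma^2\kappa'm/8\big)\le4e^{-c_1m},$$
where $c_1>0$ does not depend on $\eta$ or $S$.

Choose $\eta$ so small that $4\eta/\delta^2\le\kappa'/2$, that $L^2\eta\le\sigma^2\kappa'/8$, and that there are at most $e^{c_1m/2}$ edge sets of size at most $4\eta m/\delta^2$. By (6) and a union bound over these sets,
$$\mathbb P\big(D(P)^2<\eta m\big)\le4e^{-c_1m/2}.$$

**Bounding risk:** The two priors induce the same distribution of the data, so the average error probabilities of any test sum to one. The first prior is supported on $\mathcal M_0$. The second puts mass at least $1-4e^{-c_1m/2}$ on $\mathcal M_1(\sqrt{\eta m}/n)$. Therefore,
$$\mathcal R\big(\mathcal G,\sqrt{\eta m}/n\big)\ge1-4e^{-c_1m/2}$$
for large $m$. Enlarging the constant covers the remaining values of $m$. ∎
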